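# A Direct Proof of the LMI Feasibility Criterion for Self-Powered Vibration Control

Claude

*Autonomous unpublished manuscript*

***Abstract*— A self-powered control system must draw all of its actuation energy from the structure it controls and from a lossy store. For a capacitive store with leakage and transmission losses, Scruggs stated two linear matrix inequalities (LMIs) which suffice for a finite-dimensional, linear, time-invariant velocity feedback law to be feasible. Ligeikis and Scruggs later obtained this criterion from a theory of Volterra operators in linear fractional form. This paper gives a short, direct proof. Evaluating the larger LMI at one vector shows that the storage equation is real, and bounds the charging power from below, whenever the stored energy exceeds the quadratic storage function of the controller. If this excess is positive initially, then for every locally square-integrable velocity the storage equation has a unique solution, which is positive for all time.**

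***Index Terms*— Regenerative actuation, Dissipativity, Linear matrix inequalities**

## I. INTRODUCTION

Where external power is scarce or unreliable, it is attractive to run a vibration control system on the energy it removes from the structure. A Regenerative Force Actuation (RFA) network does this by connecting several actuators to one power bus and one energy store. Energy is lost in the actuators, in transmission to and from the store, and by leakage. Passivity of a feedback law is therefore not enough to guarantee that the network can supply the forces it commands.

Regenerative vibration control was studied in [1] in terms of average power. Networks of actuators which share power were developed in [2], and their interpretation as nonlocal, asymmetric damping was examined in [3]. In [4], Scruggs included the losses of the store and stated a sufficient condition for feasibility, as a pair of LMIs. This is the main theorem of that paper. Its proof was deferred on account of its length.

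The only complete proof known to us is that of Ligeikis and Scruggs [5], and the criterion is restated without proof in [6]. In [5], the feedback law is written as a linear fractional transformation of a static gain and a Volterra operator. One lemma establishes the regularity of this representation. Three more bound the delivered power, interpret a spectral condition, and compare the stored energy with an auxiliary function. The resulting theorem, which also covers infinite-dimensional laws, is then translated into matrix inequalities.

This paper proves the criterion from the LMIs themselves, with no factorization of the controller and no operator theory. Two ideas are borrowed. The quadratic storage function comes from dissipativity theory [7]. The comparison of the stored energy with a storage function, through the sign of the excess charging power, comes from [5, Lemma 4]. Our contribution is a substitution which yields this sign, together with the realness of the storage equation, in one step.

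## II. CONSTRAINT ON STORED ENERGY

We recall the model of [4]. Let $f_e(t),v(t)\in\mathbb R^m$ be the actuator forces and velocities, and let $Z_e=Z_e^T>0$ characterize the actuator losses. The actuators draw from the bus the power

$$
p=f_e^Tv+f_e^TZ_e^{-1}f_e. \tag{1}
$$

The store is a capacitor with energy $E_S$, leakage time constant $\tau_S>0$, and transmission time constant $\tau_L>0$. Sending it power $w$ incurs a transmission loss $\tau_Lw^2/(2E_S)$, so the power balance on the bus is

$$
p+w+\frac{\tau_Lw^2}{2E_S}=0. \tag{2}
$$

The network operates at the larger root $w=F(t,E_S)$, where

$$
F(t,E)=\frac{1}{\tau_L}\left(\sqrt{E\,\big(E-2\tau_Lp(t)\big)}-E\right). \tag{3}
$$

Including leakage gives the storage equation, which is equation (6) of [4]:

$$
\dot E_S=-\frac{2}{\tau_S}E_S+F(t,E_S). \tag{4}
$$

A *solution* of (4) is a real, locally absolutely continuous function for which, at almost every $t$, the square root is real and (4) holds. The energy conservation constraint of [4] requires $E_S(t)$ to be real and positive for all $t>0$.

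Besides Gronwall's inequality, the only outside result we need is Carathéodory's existence theorem, in its usual global form (see [8, Sec. I.5] for existence and continuation). Let $h:[0,\infty)\times\mathbb R\to\mathbb R$ be measurable in $t$ and continuous in $y$, with $|h(t,y)|\le k(t)+c|y|$ for a locally integrable $k$ and a constant $c$. Then for every initial value, $\dot y=h(t,y)$ has a locally absolutely continuous solution on $[0,\infty)$.

## III. FEASIBILITY OF LINEAR CONTROL LAWS

Consider a feedback law $Z:v\mapsto f_e$ with the finite-dimensional realization

$$
\dot x=Ax+Bv,\qquad f_e=Cx+Dv. \tag{5}
$$

Initial conditions are left implicit in [4], so we adopt the definition of [5]. The law is *feasible* if, for $x(0)=0$, every locally square-integrable $v$, and every $E_S(0)>0$, equation (4) has a unique solution on $[0,\infty)$, and this solution is positive. Strict positivity requires some initial charge, as the case $v=0$ shows.

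The first assertion below is Theorem 1 of [4]. The more precise statement also allows an initially empty store or a nonzero controller state.

**THEOREM 1:** *Let $\tau_L>0$ and $\tau_S>0$. Suppose there exist $P=P^T>0$ and $X$ such that*

$$
A^TP+PA+\tfrac{2}{\tau_S}P+X+X^T\le0, \tag{6a}
$$

$$
M:=\begin{bmatrix}
-X^T-X & PB & C^T & -X^T\\
B^TP & -\tfrac12Z_e & D^T+\tfrac12Z_e & B^TP\\
C & D+\tfrac12Z_e & -\tfrac12Z_e & 0\\
-X & PB & 0 & -\tfrac{1}{2\tau_L}P
\end{bmatrix}\le0. \tag{6b}
$$

*Then $Z$ is feasible. More precisely, let $v$ be locally square-integrable, let $x(0)$ be arbitrary, and put $W=\tfrac12x^TPx$. For every $E_0\ge W(0)$, equation (4) has a solution on $[0,\infty)$ with $E_S(0)=E_0$ and*

$$
E_S(t)\ge W(t)+e^{-2t/\tau_S}\big(E_0-W(0)\big). \tag{7}
$$

*If $E_0>W(0)$, this solution is positive and unique.*

**Proof:** By (5), $W$ is locally absolutely continuous and $p$ is locally integrable. Put

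$$
q=x^T(PBv-Xx).
$$

*Step 1: Evaluating the LMIs.* Since $\dot W=x^TP(Ax+Bv)$, evaluating (6a) at $x$ gives, almost everywhere,

$$
\dot W+\frac{2}{\tau_S}W\le q. \tag{8}
$$

For a stacked vector $\xi=(x,v,a,b)$, multiplying out (6b) gives

$$
\xi^TM\xi=2a^Tf_e-\tfrac12(a-v)^TZ_e(a-v)+2(x+b)^T(PBv-Xx)-\frac{b^TPb}{2\tau_L}.
$$

Take $a=v+2Z_e^{-1}f_e$, so that the first two terms sum to $2p$, and take $b=\sigma x$. Then $\xi^TM\xi\le0$ reads

$$
p+(1+\sigma)q\le\frac{\sigma^2W}{2\tau_L}\qquad\text{for all }\sigma\in\mathbb R. \tag{9}
$$

*Step 2: Bounding the square root.* Fix $t$ and a number $E>W(t)$, and choose $\sigma=\tau_Lq/E$. The right side of (9) is then at most $\sigma^2E/(2\tau_L)=\sigma q/2$, so

$$
p+q+\frac{\tau_Lq^2}{2E}\le0. \tag{10}
$$

Multiplying by $2\tau_LE$ and rearranging gives

$$
E\,(E-2\tau_Lp)\ge(E+\tau_Lq)^2. \tag{11}
$$

In particular, both factors on the left are nonnegative. These facts extend to $E=W(t)$ by continuity. The square root in (3) is thus real and at least $E+\tau_Lq$. As a geometric mean, it also lies between $E$ and $E-2\tau_Lp$. Hence

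$$
F(t,E)\ge q(t),\qquad |F(t,E)|\le2|p(t)|\qquad\text{for all }E\ge W(t). \tag{12}
$$

*Step 3: Solving the storage equation.* By (12), Carathéodory's theorem applies to

$$
\dot E_S=-\frac{2}{\tau_S}E_S+F\big(t,\max\{E_S,W(t)\}\big),\qquad E_S(0)=E_0,
$$

and gives a solution on $[0,\infty)$. It satisfies $\dot E_S+(2/\tau_S)E_S\ge q$ almost everywhere. Subtracting (8) shows that $e^{2t/\tau_S}(E_S-W)$ is nondecreasing, which gives (7). In particular $E_S\ge W$, so the maximum equals $E_S$, and $E_S$ solves (4).

*Step 4: Uniqueness.* Let $E_0>W(0)$, so that $E_S>W\ge0$ for all time by (7). The geometric mean is concave, so $F(t,\cdot)$ is concave on $[W(t),\infty)$. Being bounded there, it is nondecreasing. By concavity and (12), its chord slopes on $[W(t)+\delta,\infty)$ therefore lie in $[0,\,4|p(t)|/\delta]$, for each $\delta>0$.

Suppose a second solution agrees with $E_S$ on $[0,t_0]$. By continuity, both exceed $W+\delta$ near $t_0$, for some $\delta>0$. There the right side of (4) has an integrable Lipschitz constant, and Gronwall's inequality extends the agreement beyond $t_0$. The two solutions therefore never separate.

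Feasibility is the case $x(0)=0$, in which $W(0)=0$. ∎

The proof has a simple physical reading. By (8), a charging power $q$ is enough for a leaky store to keep pace with $W$. Inequality (10) says that the quadratic in the power balance (2) is nonpositive at $w=q$. Its roots are therefore real, and the larger one, which is the actual charging power, is at least $q$.

The threshold $W(0)$ cannot be lowered in general. As an example, take the nondimensional scalar data

$$
Z_e=\tau_L=P=1,\quad \tau_S=2,\quad A=-1,\quad B=X=\tfrac12,\quad C=D=-\tfrac12.
$$

Then (6a) holds with equality, and (6b) holds because

$$
\xi^TM\xi=-\tfrac12(a+x)^2-\tfrac12(b+x-v)^2.
$$

For $v=0$ and $x(0)\ne0$, we have $\dot W=-2W$ and $p=W/2$, so (4) becomes

$$
\dot E_S=-2E_S+\sqrt{E_S(E_S-W)}.
$$

If $E_0=W(0)$, then $E_S=W$ is a solution and attains (7). If $0<E_0<W(0)$, the radicand is negative near $t=0$, and there is no solution.

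## IV. MORE GENERAL FEEDBACK LAWS

The realization (5) enters the proof only through (8) and (9). We therefore have the following.

**COROLLARY 1:** *Let $\tau_L,\tau_S>0$, and let $f_e$ and $v$ be locally square-integrable. Suppose a locally absolutely continuous function $W\ge0$ and a real function $q$ satisfy (8) and (9) at almost every $t$. Then for every $E_0\ge W(0)$, equation (4) has a solution on $[0,\infty)$ which starts at $E_0$ and obeys (7). If $E_0>W(0)$, it is positive and unique.*

To see this, set $p=q=0$ on the exceptional null set and apply Steps 2–4.

Corollary 1 covers the time-varying form of the criterion stated in [6, Theorem 1], for measurable, locally bounded $A,B,C,D$. If these matrices and some $X(t)$ satisfy (6) at each time, with $P$ constant, then Step 1 is unchanged.

It also applies in the infinite-dimensional setting of [5]. The controller there has two locally square-integrable internal signals, which we call $g$ and $r$. In terms of these signals, the hypotheses of [5, Theorem 1] give

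$$
p+g^Tr+\|g\|_2^2\le0,\qquad
W(t):=\int_0^te^{2(\theta-t)/\tau_S}g^T(\theta)r(\theta)\,d\theta\ge\frac{\tau_L}{2}\|r(t)\|_2^2. \tag{13}
$$

With $q=g^Tr$, relation (8) is an equality, and (9) follows from

$$
p+(1+\sigma)q\le\sigma g^Tr-\|g\|_2^2\le\frac{\sigma^2}{4}\|r\|_2^2\le\frac{\sigma^2W}{2\tau_L}.
$$

Thus (13) implies feasibility by the same argument. The passage from the operator hypotheses to (13) uses Lemmas 1 and 3 of [5]. We do not reprove those lemmas, and they play no part in Section III.

## V. CONCLUSIONS

We have given a direct proof that the LMIs of [4] guarantee feasibility of a linear feedback law in an RFA network with lossy storage. The first LMI bounds the power needed to keep pace with the controller's storage function. The second, evaluated at one vector, shows that the store receives at least this much. The argument also gives the lower bound (7) on the stored energy, and an initial charge which suffices when the controller does not start from rest.

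As in [4], the result is a sufficient condition. The proof evaluates (6b) only at vectors whose last block is parallel to $x$, and it would be of interest to know whether working directly with (9) admits a larger class of linear control laws.
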